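# Limits of Mapping Equivalence for Symbolic Sequences: Joint Spectra and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum and correlation function of a symbolic sequence depend on the numerical mapping of its symbols. Similar mappings always give consistent results, and we determine how inconsistent all other mappings can be. For any finite alphabet and any positive symbol frequencies, we characterize the limiting distributions of the periodogram matrix: the only constraints are positivity, a rank bound and Parseval's inequality. Consequently, any two non-constant mappings that are not similar, however close, admit sequences of growing length on which their correlation functions have correlation coefficient tending to $-1$ over the nonzero lags. On the same sequences, every interior peak of one discrete Fourier spectrum is a valley of the other. Any five mappings can have asymptotically flat spectra simultaneously, and five cannot be replaced by six when there are at least four symbols. The sequences are specially constructed, and no convergence rate is given.

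## I. Introduction

Many signals are strings of symbols. Before a DNA sequence can be Fourier transformed or correlated, each nucleotide has to be replaced by a number or a vector. Voss [2] used the standard basis of $\mathbb R^4$, and Buldyrev et al. [3] used seven binary rules. Stoffer et al. [4] optimized the mapping, using the fact that all the resulting spectra are determined by one matrix. Rushdi et al. [5] studied when different mappings give the same spectrum.

Wang and Schonfeld [1] introduced two notions of consistency. Mappings are *strongly equivalent* if their outputs have correlation coefficient $1$, and *weakly equivalent* if local extrema are preserved. They identified the scaled orthogonal maps as the linear transformations that are strongly equivalent for the correlation function. Their experiments show partial agreement for other mappings, in one case a coefficient of $0.82$. This leaves natural questions. Must nearly equivalent mappings give nearly consistent results? Is some agreement guaranteed for a given pair? Which spectra can one sequence have under several mappings at once?

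Strong disagreement between close mappings requires nearly flat spectra, which random sequences do not have. Kahane [6] constructed ultraflat polynomials with unimodular coefficients. Balister et al. [7] obtained $\pm1$ polynomials that are flat up to constant factors. Recent OpenAI preprints [8], [9] obtain $\pm1$ polynomials with asymptotically minimal maximum, and then ultraflat ones. These works control the modulus of one scalar transform. For a larger alphabet the transform is a vector, and the relation between mappings depends on its *direction*. The spreading operation of [8] leaves directions unchanged.

In this paper, we show that the directions can be prescribed as well. The new step mixes vector Fourier coefficients by an arbitrary unitary matrix while keeping the function in the convex hull of the alphabet. To pass from this step to finite sequences we follow [8]: Lemmas 3, 5 and 6 and the sampling in the Appendix are adaptations of its arguments. We prove the versions we need. Our control is uniform on the discrete Fourier frequencies but only in mean square between them, so it does not contain the whole-circle theorems of [8], [9].

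In Section II, we state the characterization and derive its consequences for strong and weak equivalence. In Section III, we introduce an abstract model and prove the mixing result. Section IV gives examples for DNA mappings, and Section V concludes. The Appendix completes the construction.

## II. Joint Spectra of Euclidean Mappings

Fix an alphabet $\mathcal A=\{1,\dots,q\}$, $q\ge2$, and a probability vector $p$ with positive entries. Let $\mathbf e_b$ be the standard basis of $\mathbb R^q$, and put
$$E=\Big\{x\in\mathbb R^q:\sum_b x_b=0\Big\},\qquad C=\operatorname{diag}(p)-pp^T,\qquad e(x)=\exp(2\pi\mathrm ix).$$
The matrix $C$ is positive definite on $E$. For a vector sequence $X_0,\dots,X_{N-1}$, write $\widehat X(\theta)=N^{-1/2}\sum_tX_te(-t\theta)$. For $a\in\mathcal A^N$, let $V_a$ be this transform of $X_t=\mathbf e_{a_t}-p$. The *periodogram matrix* is
$$W_a(\theta)=\operatorname{Re}V_a(\theta)V_a(\theta)^*.$$
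It belongs to the set $\mathcal W$ of real positive semidefinite matrices with range in $E$ and rank at most two.

We identify a mapping $f:\mathcal A\to\mathbb R^n$ with the matrix whose columns are $f(b)$. Let $G_f=\Pi f^Tf\Pi$, where $\Pi$ is the orthogonal projection onto $E$. The spectrum under $f$ is
$$S_f(\theta)=|fV_a(\theta)|^2=\operatorname{tr}\big(G_fW_a(\theta)\big).\tag1$$
At $\theta=m/N$, $0<m<N$, this is $N$ times the Fourier operator of [1].

The matrix $G_f$ and the squared distances $|f(b)-f(b')|^2$ determine each other linearly. Two non-constant mappings are *similar* if their distances are proportional, that is, if their images differ by an isometry and a scaling. Mappings are *independent* if their matrices $G_f$ are linearly independent. Thus two mappings are independent exactly when they are non-constant and not similar.

*Theorem 1:* Let $W_1,\dots,W_r\in\mathcal W$ and $w_1,\dots,w_r>0$ satisfy $\sum w_i=1$ and $\sum w_iW_i=C$. There are sequences $a=a^{(N)}\in\mathcal A^N$ and labels $\tau(m)\in\{1,\dots,r\}$, $0<m<N/2$, such that, as $N\to\infty$ through all integers,
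$$\max_{0<m<N/2}\|W_a(m/N)-W_{\tau(m)}\|\to0\tag2$$
and the proportion of frequencies with label $i$ tends to $w_i$. Also $V_a(0)\to0$, and $V_a(1/2)\to0$ along even $N$. Either one of the following can be required in addition.

(a) There are step functions $\tilde\tau_N$ on $[0,1/2]$, equal to $i$ on a set of measure $w_i/2+o(1)$, with $\int_0^{1/2}\|W_a(\theta)-W_{\tilde\tau_N(\theta)}\|^2d\theta\to0$.

(b) Given a partition of the labels into groups, each of total weight less than $1/2$, consecutive frequencies always have labels in different groups when $N$ is large.

The proof is in the Appendix. Since $V_a(0)\to0$, symbol $b$ occurs $p_bN+o(\sqrt N)$ times. Below, a *family* means one sequence of each length, with symbol frequencies tending to $p$.

*Corollary 1:* A probability measure $\nu$ is the weak limit, for some family, of the empirical distribution of $W_a(m/N)$, $0<m<N/2$, if and only if $\nu$ is supported on $\mathcal W$ and $\int W\,d\nu\preceq C$.

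*Proof:* The set $\mathcal W$ is closed, and Parseval's identity gives $\frac2N\sum_{0<m<N/2}W_a(m/N)\preceq C+o(1)$. Necessity follows from Fatou's lemma applied to $x^TWx$.

Conversely, approximate $\nu$ by a finitely supported $\nu'$ with mean at most $C$. To do so, move the mass outside a large ball to $0$, discretize, and scale down slightly. For small $\eta>0$, the matrix $C-(1-\eta)\int W\,d\nu'$ is a sum of rank-one members of $\mathcal W$. We can therefore add atoms of total mass $\eta$ to $(1-\eta)\nu'$ so that the mean is $C$. Apply Theorem 1 and diagonalize. ■

The theorem prescribes the values of the periodogram but not their locations. Some such restriction is necessary, since a finite alphabet cannot approximate an ideal band-limited spectrum [10].

### A. Strong Equivalence: Arbitrary Correlation

Let $r_f(l)=\frac1N\sum_tf(a_t)^Tf(a_{t-l})$, with indices modulo $N$.

*Definition 1:* The coefficient $\rho(f,g)$ is the correlation coefficient of $r_f(l)$ and $r_g(l)$ over $l=1,\dots,N-1$. The coefficient $\rho_{\rm ap}(f,g)$ is defined in the same way from the aperiodic covariances
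$$r_f^{\rm ap}(l)=\frac1N\sum_{t=0}^{N-1-l}\big(f(a_t)-fp\big)^T\big(f(a_{t+l})-fp\big).$$

Thus $\rho$ is the coefficient of [1] for counting measure on the nonzero lags. The zero lag is treated in Section II-D.

Let $s_f(m)$ be $S_f(m/N)$ minus its average over $m\neq0$, and set $s_f(0)=0$. The inverse transform $\frac1N\sum_ms_f(m)e(ml/N)$ vanishes at $l=0$, has sum zero, and differs from $r_f(l)$ by a constant on $l\ne0$. By Parseval's identity, **$\rho(f,g)$ is also the correlation coefficient of the two spectra over $m\neq0$.** In particular, it equals $1$ for similar mappings whenever it is defined.

The next lemma is the rank reduction argument of Barvinok [11] and Pataki [12].

*Lemma 1:* Let $f_1,\dots,f_J$ be mappings with $J\le5$. Every positive semidefinite $M$ with range in $E$ is a finite convex combination of matrices $W\in\mathcal W$ satisfying $\operatorname{tr}(G_{f_j}W)=\operatorname{tr}(G_{f_j}M)$ for all $j$.

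*Proof:* Suppose that $M$ has rank at least three. The symmetric matrices with range in that of $M$ form a space of dimension at least six. Hence one of them, $B\neq0$, has $\operatorname{tr}(G_{f_j}B)=0$ for all $j$.

We may assume that $B$ is indefinite. Otherwise any $u\ne0$ in its range has $G_{f_j}u=0$ for all $j$, and we replace $B$ by $uu'^T+u'u^T$, with $u'$ in the range of $M$ and independent of $u$.

Now $M+tB\succeq0$ on a compact interval with $0$ in its interior, and the rank drops at both endpoints. Induct on the rank. ■

*Theorem 2:* Let $f_1,\dots,f_J$ be independent mappings with $J\le5$. For every real positive semidefinite $J\times J$ matrix $R$ with unit diagonal, there is a family on which $\rho(f_i,f_j)\to R_{ij}$ and $\rho_{\rm ap}(f_i,f_j)\to R_{ij}$ for all $i,j$.

*Proof:* Choose symmetric matrices $B_j$ with range in $E$ and $\operatorname{tr}(G_{f_i}B_j)=\delta_{ij}$. Let $\xi$ be a finitely valued random vector with mean zero and covariance $R$, such as $R^{1/2}$ times a vector of independent signs. For a small fixed $c>0$, every value of $C+c\sum_j\xi_jB_j$ is positive semidefinite.

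Decompose each value by Lemma 1. This gives a finitely supported distribution on $\mathcal W$ with mean $C$, to which we apply Theorem 1(a). Uniformly in $0<m<N/2$,
$$S_{f_j}(m/N)=\operatorname{tr}(G_{f_j}C)+c\,\xi_j(m)+o(1),\tag3$$
where the empirical distribution of $\xi(m)$ tends to that of $\xi$. The spectra are even, and the term $m=N/2$ is negligible. This proves the claim for $\rho$.

The numbers $r^{\rm ap}_f(l)$ are the Fourier coefficients of $S_f$. By (a),
$$2\sum_{l\ge1}r^{\rm ap}_{f_i}(l)r^{\rm ap}_{f_j}(l)=\int_0^1S_{f_i}S_{f_j}-\int_0^1S_{f_i}\int_0^1S_{f_j}\to c^2R_{ij}.$$
Since $2\sum_{l\ge1}r^{\rm ap}_f(l)=S_f(0)-r_f^{\rm ap}(0)=O(1)$, centering changes the left side by $O(1/N)$. ■

For two non-constant mappings there are therefore only two possibilities. Either they are similar and $\rho$ is always $1$, or every number in $[-1,1]$ is a limit of $\rho$. No assumption of closeness to a rotation gives a nontrivial lower bound on $\rho$ that holds for all sequences.

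### B. Weak Equivalence: Reversal of Local Extrema

*Theorem 3:* Let $f$ and $g$ be non-constant and not similar. There are $c'>0$ and a family with $\rho(f,g)\to-1$ such that, for all large $N$ and all $0<m<m+1<N/2$,
$$\Big(S_f\big(\tfrac{m+1}N\big)-S_f\big(\tfrac mN\big)\Big)\Big(S_g\big(\tfrac{m+1}N\big)-S_g\big(\tfrac mN\big)\Big)\le-c'.\tag4$$
Thus, in the interior of this range, every local maximum of either spectrum is a local minimum of the other, and conversely.

*Proof:* Repeat the preceding construction with $\xi=(Z,-Z)$, where $Z$ is uniform on $\{-1,0,1\}$. Group the labels by the value of $Z$, and use Theorem 1(b). Then $Z$ changes at every step, so (3) gives (4) with $c'=c^2/2$. It also gives $\rho\to-1$. ■

Every interior frequency with $Z=\pm1$ is an extremum, so at least $2/3-o(1)$ of the frequencies are reversed extrema.

### C. Flat Spectra Under Several Mappings

Call a family *flat under $f$* if $S_f(m/N)\to\operatorname{tr}(G_fC)$ uniformly in $0<m<N/2$.

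*Theorem 4:* For any five mappings, some family is flat under all of them. If $q\le3$, one family is flat under every mapping. If $q\ge4$, there are six scalar mappings under which no family is simultaneously flat.

*Proof:* For the first claim, apply Lemma 1 to $C$ and then Theorem 1. For the second, note that $C\in\mathcal W$ when $q\le3$.

For the third, take the indicators $g_1,g_2,g_3$ of three symbols and their three pairwise sums. By polarization, the six spectra determine the $3\times3$ matrix $(g_iW_ag_j^T)$. This matrix is singular, so it cannot tend to the nonsingular matrix $(g_iCg_j^T)$. ■

### D. Including the Zero Lag

Let $\rho_0$ be the correlation coefficient of $r_f$ and $r_g$ over all $N$ lags. In this convention some agreement can be forced, and we find exactly how much. The inequality below is Cassels' reverse Cauchy–Schwarz inequality.

*Proposition 1:* Let $f,g$ be non-constant. If $G_f$ and $G_g$ have the same kernel, and $\alpha,\beta$ are the best constants in $\alpha G_f\preceq G_g\preceq\beta G_f$, then
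$$\inf\rho_0(f,g)=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}.$$
If the kernels differ, the infimum is $0$. It is taken over all sequences for which $\rho_0$ is defined.

*Proof:* Parseval's identity gives $\rho_0=\sum S_fS_g/(\sum S_f^2\sum S_g^2)^{1/2}\ge0$, with sums over $m\ne0$. In the first case, summing $(\beta S_f-S_g)(S_g-\alpha S_f)\ge0$ gives
$$(\alpha+\beta)\sum S_fS_g\ge\alpha\beta\sum S_f^2+\sum S_g^2\ge2\Big(\alpha\beta\sum S_f^2\sum S_g^2\Big)^{1/2}.$$

For sharpness, choose $u_1,u_2\in E$ with $|fu_1|^2=\sqrt\beta$, $|gu_1|^2=\alpha\sqrt\beta$, $|fu_2|^2=\sqrt\alpha$ and $|gu_2|^2=\beta\sqrt\alpha$. Give weight $\eta$ to each matrix $\eta^{-3/4}u_ju_j^T$. For small $\eta$, complete the distribution to mean $C$ with rank-one matrices of bounded norm. As $\eta\to0$, the two large atoms dominate all second moments, and Theorem 1 gives values of $\rho_0$ tending to the bound.

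If the kernels differ, we may assume that $fu_1\neq0=gu_1$ for some $u_1\in E$. Take $u_2\in E$ with $gu_2\ne0$, use the same construction, and then scale $u_1$ to infinity. ■

## III. Abstract Model for Symbolic Sequences

### A. Torus Model and Modulations

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\Delta$ be the probability simplex in $\mathbb R^q$, and put $D=\Delta-p$. Small uniform errors can be absorbed by shrinking: for $0<\gamma<1$,
$$x\in D,\quad y\in E,\quad |y|\le\gamma\min_bp_b\quad\Longrightarrow\quad(1-\gamma)x+y\in D.\tag5$$

*Definition 2:* A *model* is a measurable function $F:\mathbb T^d\to D$ with mean zero, for any $d$. A *representation* of a list $x_1,\dots,x_r\in E+\mathrm iE$ consists of a model $F$ and unit vectors $\varphi_i\in L^2(\mathbb T^d)$ such that the $2r$ functions $\varphi_i,\overline{\varphi_i}$ have pairwise disjoint Fourier supports. Its *error* is
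$$\Big\|F-2\operatorname{Re}\sum_ix_i\varphi_i\Big\|_2.$$
The list is *attainable* if it has representations with arbitrarily small error.

Limits of attainable lists of a fixed length are attainable. When a construction changes the norms of the $\varphi_i$ slightly, we renormalize them without comment.

A vector in $\mathbb Z^d$ is *primitive* if its entries have greatest common divisor $1$. A *primitive set* is a finite set $K$ of such vectors with $K\cap-K=\emptyset$. Any two of its elements are linearly independent. A representation is *primitive* if some primitive set $K$ contains the Fourier supports of all the $\varphi_i$ and
$$F(y)=2\operatorname{Re}\sum_{k\in K}\widehat F(k)e(k\cdot y).\tag6$$
To *modulate* by functions $b_k(z)$ of new torus variables means to replace $e(k\cdot y)$ by $e(k\cdot y)b_k(z)$ in $F$ and in the $\varphi_i$. This keeps the Fourier supports disjoint.

*Lemma 2:* An attainable list has primitive representations with arbitrarily small error.

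*Proof:* After taking Fejér means, $F$ and the $\varphi_i$ are trigonometric polynomials. Choose a finite set $K$ as above, except that its elements are only known to be nonzero. Choose $\zeta\in\mathbb R^d$ with $0<|k\cdot\zeta|<1/6$ for $k\in K$, and define on $\mathbb T^2$
$$h(z)=\cos2\pi z_1+\cos2\pi z_2+\cos2\pi(z_1+z_2).$$

For $\ell\ge2$, the function $h$ is non-constant on every coset of $(\ell^{-1}\mathbb Z/\mathbb Z)^2$. For $\ell\geq3$, the character $(1,0)$ has a nonzero coefficient on the coset. For $\ell=2$, the three cosines are the coefficients of the three nontrivial characters, and they cannot all vanish.

Since $|(k\cdot\zeta)h|<1/2$, the function $e((k\cdot\zeta)h)$ is also non-constant on these cosets. By compactness, its coset averages have modulus at most some $\vartheta<1$, for all $k\in K$ and all $\ell\ge2$ dividing $\gcd(k)$.

Modulate by $b_k=\prod_{j=1}^se((k\cdot\zeta)h(z^{(j)}))$. This is the substitution $y\mapsto y+\zeta\sum_jh(z^{(j)})$, so it produces a model and preserves the error. Let $A_\ell$ denote averaging over translates by $(\ell^{-1}\mathbb Z/\mathbb Z)^{2s}$, and let $\mu$ be the Möbius function. Then
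$$\sum_{\ell\mid\gcd(k)}\mu(\ell)A_\ell b_k$$
retains exactly those frequencies $j$ of $b_k$ for which $(k,j)$ is primitive. It is smooth and differs uniformly from $b_k$ by $O(\vartheta^s)$. Take $s$ large, replace $b_k$ by a long partial Fourier sum of this function, and shrink using (5). ■

A *cutoff* is a function $\chi\in C_c^\infty((-1/2,1/2))$ with $0\le\chi\le1$. Put $\Psi(\lambda,\xi)=\int\chi(x)e(\lambda x^2/2-\xi x)\,dx$. For $|\lambda|\ge1$ we have the standard estimates
$$\Psi(\lambda,\xi)=\omega|\lambda|^{-1/2}\big(\chi(\xi/\lambda)+O_\chi(|\lambda|^{-1})\big),\qquad|\omega|=1,\tag7$$
$$\Psi(\lambda,\xi)=O_\chi(\xi^{-2})\qquad\text{if }|\xi|\ge|\lambda|/2.\tag8$$
The first is uniform in $\xi$. Indeed, completing the square shows that the bracket equals $\int\widehat\chi(x)e(x\xi/\lambda-x^2/(2\lambda))\,dx$. The second follows from two integrations by parts.

The next lemma is the spreading construction of [8], with arbitrary weights.

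*Lemma 3:* Let $F$ be a model of the form (6) with $K$ primitive. Let $\alpha_k>0$ for $k\in K$, and let $\delta>0$. For all large $T$ there are trigonometric polynomials $b_k$ with the following properties:

- The modulation of $F$ by the $b_k$ is a model.
- Each $b_k$ has at most $T\alpha_k$ nonzero coefficients, all of modulus at most $(T\alpha_k)^{-1/2}$.
- We have $1-\delta\le\|b_k\|_2^2\le1$.

*Proof:* Let $s=|K|$, and fix a small $\gamma>0$. For each $k$, choose $\zeta_k^0$ orthogonal to $k$ but to no other element of $K$. Put $\zeta_k=\zeta_k^0+\epsilon t_kk$ with $t_k>0$, and $\pi_k=\prod_{k'\in K}|k\cdot\zeta_{k'}|$. As $\epsilon\downarrow0$,
$$\pi_k/\epsilon\to t_k|k|^2\prod_{k'\ne k}|k\cdot\zeta_{k'}^0|.$$
Choose $t_k$ to make this limit $\alpha_k$. After fixing a small $\epsilon$ and rescaling all the $\zeta_k$ by a common factor, we have $(1-2\gamma)\alpha_k\le\pi_k\le(1-\gamma)\alpha_k$.

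For $z\in[-1/2,1/2)^K$, the function
$$\prod_{k'}\chi(z_{k'})\cdot F\Big(y+\tfrac12T^{1/s}\sum_{k'}\zeta_{k'}z_{k'}^2\Big)$$
is a model. It is the modulation of $F$ by the products of the factors $\chi(z_{k'})e(\lambda_{kk'}z_{k'}^2/2)$, where $\lambda_{kk'}=T^{1/s}k\cdot\zeta_{k'}$.

Truncate each factor to frequencies of modulus at most $|\lambda_{kk'}|/2$. By (8), the uniform error is $o(1)$. By (7), the $k$th product has at most $(1+o(1))T\pi_k$ terms, each of modulus at most $(1+o(1))(T\pi_k)^{-1/2}$.

Let $b_k$ be $1-2\gamma$ times this product. The first two properties hold for large $T$, using (5), and they imply $\|b_k\|_2\le1$. Finally, $\|b_k\|_2^2\to(1-2\gamma)^2(\int\chi^2)^s$, which exceeds $1-\delta$ for suitable $\gamma$ and $\chi$. ■

Modulation by polynomials preserves primitivity, because $(k,j)$ is primitive whenever $k$ is.

### B. Unitary Mixing of Fourier Coefficients

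We now change the directions of the coefficients. The idea is to make prescribed frequencies of different copies of a model coincide, and to exclude all other coincidences by unique factorization.

*Lemma 4:* If $(x_1,\dots,x_r)$ is attainable, then so is
$$\Big(\frac{x_1+x_2}{\sqrt2},\ \frac{x_1-x_2}{\sqrt2},\ x_3,\dots,x_r\Big).$$

*Proof:* We first give $\varphi_1$ and $\varphi_2$ the same list of coefficients. Start with a primitive representation with error below $\delta$. Apply Lemma 3 with $\alpha_k=|\widehat\varphi_i(k)|^2$ on the Fourier support of $\varphi_i$ for $i=1,2$, and with $\alpha_k=1$ elsewhere.

After modulation, each of $\varphi_1,\varphi_2$ has between $(1-\delta)T$ and $T$ nonzero coefficients. These have modulus at most $T^{-1/2}$ and total energy at least $1-\delta$. Raising all these moduli to $T^{-1/2}$ changes each function by at most $\sqrt\delta$ in $L^2$.

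Translate the whole representation by a uniformly random point $y_0$. The factors $e(k\cdot y_0)$ are uniform and pairwise independent. Divide the unit circle into $Q=\lceil1/\delta\rceil$ equal arcs. By Chebyshev's inequality, for large $T$ some $y_0$ puts at least $(1-2\delta)T/Q$ coefficient phases of each function in every arc. Match coefficients within arcs, make matched coefficients equal, and delete the rest. We obtain a primitive representation with error $O(\sqrt\delta)$ and
$$\varphi_1=\sum_{j=1}^Mc_je(k_j\cdot y),\qquad\varphi_2=\sum_{j=1}^Mc_je(k_j'\cdot y).$$

Let $\mathbb T^d$ and $K$ now denote its torus and primitive set. Identify $k\in\mathbb Z^d$ with the linear form $k\cdot\lambda$ in the ring $\mathbb Z[\lambda_1,\dots,\lambda_d]$. The elements of $K$ become pairwise non-associate primes. Let $L$ be a large power of two. For $t\in\{0,\dots,L-1\}^M$, put
$$P_t=\prod_{j=1}^Mk_j^{\,t_j}(k_j')^{L-1-t_j}.$$
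Consider the polynomials $P_tk$ with $k\in K$. By unique factorization, none is the negative of another, and the only coincidences among them are
$$P_tk_j=P_{t+\mathbf e_j}k_j'\qquad(t_j<L-1).\tag9$$
Indeed, if $k$ is unpaired, it is the only unpaired prime factor of $P_tk$. Otherwise it belongs to the unique pair $\{k_j,k_j'\}$ whose exponents sum to $L$.

Identify the homogeneous integer polynomials of degree $M(L-1)+1$ with $\mathbb Z^{d'}$. Multiplication by $P_t$ is an injective homomorphism $\mathbb Z^d\to\mathbb Z^{d'}$. Its dual $A_t:\mathbb T^{d'}\to\mathbb T^d$ is therefore measure preserving.

Write $L^M=2^s$. Partition $\mathbb T^s$ into the $2^s$ translates of $[0,1/2)^s$ by $\{0,1/2\}^s$, and index their indicators as $B_t$. Define
$$(U\varphi)(y,z)=\sum_tB_t(z)\varphi(A_ty).$$
The operator $U$ is an $L^2$ isometry, commutes with conjugation, and maps models to models.

Delete the terms with $t_j=L-1$ from $U\varphi_1$ and those with $t_j=0$ from $U\varphi_2$. Each deletion has norm $L^{-1/2}$. By (9), what remains is
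$$\psi_1=\sum_{j,\,t:\ t_j<L-1}c_j\,e(P_tk_j\cdot y)B_t(z),\qquad\psi_2=\sum_{j,\,t:\ t_j<L-1}c_j\,e(P_tk_j\cdot y)B_{t+\mathbf e_j}(z).$$
Put $\psi_\pm=(\psi_1\pm\psi_2)/\sqrt2$. Then $\|\psi_\pm\|_2^2=1-1/L$ and
$$x_1\psi_1+x_2\psi_2=\frac{x_1+x_2}{\sqrt2}\psi_++\frac{x_1-x_2}{\sqrt2}\psi_-.$$

A translation of order two exchanges $B_t$ and $B_{t+\mathbf e_j}$. It fixes their sum and negates their difference, so the sum and difference have disjoint Fourier supports. The $y$-frequencies $P_tk_j$ are distinct, so $\psi_+$ and $\psi_-$ have disjoint Fourier supports too. All other required disjointness among $\psi_\pm,U\varphi_3,\dots,U\varphi_r$ and their conjugates already holds for the $y$-frequencies.

Thus $UF$ represents the new list with error $O(\sqrt\delta+L^{-1/2})$, where the constant depends only on the list. ■

The remaining linear algebra is familiar from the classification of quantum ensembles [13] and the synthesis of unitaries from beam splitters [14].

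*Theorem 5:* Every finite list in $E+\mathrm iE$ with $2\operatorname{Re}\sum_ix_ix_i^*=C$ is attainable.

*Proof:* Attainability is preserved by permuting entries, conjugating an entry, or multiplying an entry by a unimodular number. We may also delete a zero entry, or append one using a new torus variable.

Let $H$ be the $2\times2$ matrix of Lemma 4. Every $2\times2$ unitary has the form $D_1HD_2HD_3$ with diagonal unitaries $D_j$, and every unitary is a product of unitaries acting on two coordinates. Hence all unitary mixing of the entries preserves attainability. The reversible moves
$$(x,0)\to\Big(\frac x{\sqrt2},\frac x{\sqrt2}\Big)\to\Big(\frac x{\sqrt2},\frac{\bar x}{\sqrt2}\Big)\to(\operatorname{Re}x,\mathrm i\operatorname{Im}x)\to(\operatorname{Re}x,\operatorname{Im}x)$$
make any list real. Two real lists with the same $\sum x_ix_i^T$ differ by an orthogonal matrix after padding with zeros. So attainability depends only on $\operatorname{Re}\sum x_ix_i^*$.

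Let $F:\mathbb T\to D$ equal $\mathbf e_b-p$ on an interval of length $p_b$, and let $F_n$ be its Fejér means. The positive-frequency coefficients of $F_n$ form an attainable list with matrix $C_n=\int F_nF_n^T$, and $C_n\to C$. Therefore $(C_n^{1/2}C^{-1/2}x_i)_i$ is attainable, the inverse being taken on $E$. Let $n\to\infty$. ■

## IV. Applications and Examples in DNA Sequence Analysis

The first experiment in [1] compares the Voss mapping $f$ with the mapping $g$ that sends $\mathtt{A,T,G,C}$ to $(-1,0),(1,0),(0,1),(0,-1)$. Take $p$ uniform, and use the orthonormal basis
$$u_1=\tfrac1{\sqrt2}(1,-1,0,0)^T,\quad u_2=\tfrac1{\sqrt2}(0,0,1,-1)^T,\quad u_3=\tfrac12(1,1,-1,-1)^T$$
of $E$. The following distribution has mean $C=\Pi/4$.

| Matrix | Weight | $S_f$ | $S_g$ |
|---|---|---|---|
| $\frac7{24}(u_1u_1^T+u_2u_2^T)$ | $6/7$ | $7/12$ | $7/6$ |
| $\frac74u_3u_3^T$ | $1/7$ | $7/4$ | $0$ |

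Theorem 1 gives DNA sequences whose Voss spectrum asymptotically triples on one seventh of the frequencies. These are exactly the frequencies at which the other spectrum tends to zero.

Next consider the seven binary rules of [3]. In suitable coordinates on $E$, their quadratic forms are proportional to $x^2,y^2,z^2$ and the four forms $(x\pm y\pm z)^2$. The only linear relation among them is $\sum(x\pm y\pm z)^2=4(x^2+y^2+z^2)$, so any six form a basis. For every positive $p$, any five rules can therefore have an arbitrary limiting correlation matrix, or be simultaneously flat. No six can be flat, since this would force $W_a$ to approach the rank-three matrix $C$.

Finally, let $g_1,g_2,g_3$ be any scalar mappings that are uncorrelated and have variance one under $p$. The matrices $3Cg_j^Tg_jC$, with weights $1/3$, have mean $C$. The three spectra can thus be asymptotically disjoint, each equal to $3$ on its own third of the frequencies and to $0$ elsewhere.

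## V. Conclusion

We characterized the limiting distributions of the periodogram matrix of symbolic sequences with given positive symbol frequencies. As a result, strong equivalence over nonzero lags and weak equivalence for the discrete spectrum have no approximate versions that hold for all sequences: every non-similar pair of non-constant mappings can be made to disagree completely. When the zero lag is included, Proposition 1 gives the exact guarantee.

These are worst-case statements, and they make no assertion about natural genomes. We have not bounded the lengths required. The reversal of all extrema is proved for the spectrum only, not for the correlation function.

## Appendix

We use three published results.

- **Kahn [15].** For every $\kappa$ and $\epsilon>0$ there is $\epsilon'>0$ with the following property. Suppose that a $\kappa$-uniform hypergraph on a vertex set $\mathcal V$ has nonnegative edge weights, totaling at most $1$ at each vertex and at most $\epsilon'$ at each pair of vertices. Then it has a matching whose size is at least the total weight minus $\epsilon|\mathcal V|$.
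- **Spencer [16].** Any $n\le R$ vectors in $[-1,1]^R$ have a signed sum with maximum norm $O(\sqrt{n\log(2R/n)})$, and hence $O((nR)^{1/4})$.
- **Marcinkiewicz–Zygmund [17, Ch. X].** A trigonometric polynomial $Q$ with frequencies among $N$ consecutive integers satisfies $\int_0^1|Q|^4=O\big(N^{-1}\sum_{m=0}^{N-1}|Q(m/N)|^4\big)$.

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

*Lemma 5:* Let $K\subset\mathbb Z^d$ be a nonempty primitive set, let $\mu_k\in[0,1]$ for $k\in K$, and let $0<\eta<1/2$. There are integers $n>12/\eta$ and $P\ge1$, shifts $\sigma_0,\dots,\sigma_{P-1}\in[0,1)$, and points $\theta_1,\dots,\theta_H\in\mathbb T^d$ with $(1-\eta)Pn\le H\le Pn$, such that the following holds. Put $\beta=1/(2Pn)$, and call the numbers
$$\beta(cn+\sigma_c+j+\mu_k),\qquad0\le c<P,\quad1\le j\le n-3,$$
the *sites of type $k$*. For each $k$, the numbers $\langle k\cdot\theta_h\rangle$ lie at distance less than $\eta\beta$ from $H$ distinct sites of type $k$.

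*Proof:* Put $\kappa=|K|$ and $g=2\eta$. Fix $n>12\kappa/\eta$ and let $P\to\infty$. Choose the shifts independently and uniformly.

Call the intervals $[\beta cn,\beta(c+1)n)$ *cells*, and call the open $\eta\beta$-neighborhood of a site its *core*. Cores lie inside their cells, and cores of one type are disjoint. A fixed point lies in a core of type $k$ with probability at most $g$. Equality holds if the point is at least $3\beta$ from the ends of its cell.

Call $\theta\in\mathbb T^d$ *good* if the numbers $\langle k\cdot\theta\rangle$ lie in distinct cells and each lies in a core of its type. Such a $\theta$ determines an edge consisting of one site of each type. Give each edge $Png^{-\kappa}$ times the measure of the good points that determine it.

For uniform $\theta$, the variables $k\cdot\theta$ are uniform and pairwise independent. The event that $\langle k\cdot\theta\rangle$ lies in a given core has measure $g/(Pn)$. Hence the weight at any pair of sites is $O(1/P)$. The expected total weight is at least $Pn(1-6\kappa/n-\kappa^2/P)$.

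Fix a site of type $k$ and condition on the shift of its cell. Its weight is $g^{1-\kappa}$ times the proportion of good points among those $\theta$ with $\langle k\cdot\theta\rangle$ in its core. Each such $\theta$ is good with probability at most $g^{\kappa-1}$, so this weight has mean at most $1$.

Goodness depends only on the shifts of the cells containing the other $\kappa-1$ numbers. For two independent choices of $\theta$, these sets of cells intersect with probability at most $\kappa^2/P$. The variance of the weight is therefore at most $g^{2-2\kappa}\kappa^2/P$, and its expected excess over $1$ is $O(P^{-1/2})$.

There are at most $\kappa Pn$ sites. Reducing edge weights to remove all the excesses therefore costs $o(Pn)$ in expectation. For some shifts, the remaining total is at least $Pn(1-\eta/2-o(1))$. Apply Kahn's theorem with $\epsilon=\eta/(4\kappa)$, and choose one good point for each edge of the matching. ■

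*Lemma 6:* (i) If $n\le R$ vectors $y_j\in[-1,1]^R$ satisfy $\sum\|y_j\|_\infty\le\epsilon R$, then some signed sum has maximum norm $O(\epsilon^{1/4}\sqrt R)$.

(ii) If $X_0,\dots,X_{N-1}\in D$ satisfy $\sum_t(1-|p+X_t|^2)\le\epsilon N$, where $\epsilon>0$, then some $a\in\mathcal A^N$ has $\sup_\theta|V_a(\theta)-\widehat X(\theta)|=O_q(\epsilon^{1/4})$.

*Proof:* (i) At most $2^{j+1}\epsilon R$ vectors have norm in $(2^{-j-1},2^{-j}]$. Spencer's theorem signs this class with error $O(2^{-j}(2^j\epsilon)^{1/4}\sqrt R)$. Sum over $j\ge0$.

(ii) The largest coordinate of $p+X_t$ is at least $|p+X_t|^2$. Choose one largest coordinate at each position and call the other symbols *minor*. Their total mass is at most $\epsilon N$. Round the minor coordinates down to multiples of $2^{-J}$, giving the remainder to the chosen coordinate. The error is negligible for large $J$. Each position now holds $2^J$ tokens, each carrying a symbol.

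Suppose that each position holds $2^j$ tokens, and that at most $2^j\epsilon N$ tokens are minor in total. Pair the tokens at each position, forming as many equal pairs as possible. There are at most $\min(qN,2^j\epsilon N)$ unequal pairs.

Keep one token from each pair. An unequal pair $b,b'$ at position $t$ changes $X_t$ by $\pm2^{-j}(\mathbf e_b-\mathbf e_{b'})$. Apply (i) to the real and imaginary parts of $(\mathbf e_b-\mathbf e_{b'})e(-t\theta)$ at $8N$ equally spaced values of $\theta$. It gives choices that change $\widehat X$ by $O_q(2^{-3j/4}\epsilon^{1/4})$ at these points. Bernstein's inequality extends the bound to all $\theta$.

Reversing all the choices gives the same bound, and one of the two options keeps at most half of the minor tokens. We can therefore continue down to one token per position. Sum the errors over $j$. ■

*Proof of Theorem 1:* Write $W_i=\operatorname{Re}v_iv_i^*$ with $v_i\in E+\mathrm iE$, and let $\mathbb D$ be the closed unit disc. Fix a small $\delta>0$. We prove the assertions with errors $O(\delta^{1/32})$ for all $N\geq N_0(\delta)$, which suffices by diagonalization. Constants multiplying powers of $\delta$ depend only on $p$ and the $W_i,w_i$.

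*Step 1: A model with prescribed directions and widths.* By Theorem 5 and Lemma 2, the list $x_i=\sqrt{w_i/2}\,v_i$ has a primitive representation with error below $\delta^2$. Give $k\in K$ the label $i$ if it lies in the Fourier support of $\varphi_i$, and the label $1$ if it lies in none. For $k$ with label $i$, write
$$\widehat F(k)=c_kx_i+\epsilon_k,\qquad c_k=\widehat\varphi_i(k),\qquad\alpha_k=w_i\,\frac{|c_k|^2+|\epsilon_k|^2/\delta^2}{1+\delta^2},$$
and discard $k$ if $\alpha_k=0$. Since $\sum|\epsilon_k|^2<\delta^4$, the $\alpha_k$ with label $i$ sum to at most $w_i$. Moreover, $\sqrt{2/\alpha_k}\,\widehat F(k)$ lies within $O(\delta)$ of $\mathbb Dv_i$.

Choose a real vector $u_0$ with $k\cdot u_0\ne0$ for all $k\in K$. Apply Lemma 3 with weights $\alpha_k/|k\cdot u_0|$, and put $u=(u_0/T,0)$. A new frequency $(k,j)$ inherits the label of $k$ and is given the width $\ell=|(k,j)\cdot u|=|k\cdot u_0|/T$. There are at most $\alpha_k/\ell$ frequencies over $k$. Each has coefficient $\widehat F(k)$ times a scalar of modulus at most $\sqrt{\ell/\alpha_k}$.

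Rename the new model and primitive set $F$ and $K$. Then:

- The widths $\ell_k=|k\cdot u|$ are positive, and those with label $i$ sum to at most $w_i$.
- If $k$ has label $i$, then $\sqrt{2/\ell_k}\,\widehat F(k)$ lies within $O(\delta)$ of $\mathbb Dv_i$.
- We have $\|F\|_2^2\ge\operatorname{tr}C-O(\delta)$.

*Step 2: Allocation of frequencies.* Form a *template* by dividing $[0,1)$ into intervals $I_i$ of lengths $w_i$. For (b), place the intervals of each group consecutively. Inside $I_i$, place disjoint intervals of lengths $\ell_k$, one for each $k$ with label $i$. Let $\mu_k$ be their centers.

Choose a cutoff $\chi$ with $\int\chi^2\ge1-\delta$, and $\gamma>0$ such that $\chi$ is supported in $[-\frac12+\gamma,\frac12-\gamma]$. Apply Lemma 5 with $\eta<\min(\delta,\gamma\min_k\ell_k)$.

Each *window* $[\beta(cn+\sigma_c+1),\beta(cn+\sigma_c+n-2))$ consists of $n-3$ copies of the template scaled by $\beta$. Label its points accordingly. The windows are at least $2\beta$ apart and at least $\beta$ from $0$ and $1/2$. Their union $\Omega$ fills a proportion $1-O(\delta)$ of $[0,1/2]$, and label $i$ occupies a proportion $w_i$ of $\Omega$.

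The *slot* of a site of type $k$ is the open interval of length $\beta\ell_k$ centered at it. The slots are disjoint, lie in $\Omega$, and carry the labels of their types. Outside $\Omega$, the frequencies $m/N$ may be labeled arbitrarily, and the other points get label $1$.

*Step 3: Sampling.* All these data are now fixed. Let $N\to\infty$ and $L=N/(Pn)=2\beta N$. For $1\le h\le H$ and $(h-1)L\le t<hL$, define
$$X_t=\chi(s)\,F\big(t\theta_h+\tfrac12L\beta s^2u\big),\qquad s=t/L-h+\tfrac12.$$
Put $X_t=0$ at the remaining positions. Then $X_t\in D$.

Let $x\in[-\frac12,\frac12)$ represent $\theta-k\cdot\theta_h$. By Poisson summation, block $h$ and frequency $k$ contribute
$$N^{-1/2}L\,\widehat F(k)\sum_{j\in\mathbb Z}\omega_j\Psi\big(L\beta\,k\cdot u,\ L(x+j)\big),\qquad|\omega_j|=1,$$
to $\widehat X(\theta)$. Use (7) for $j=0$ and (8) otherwise. Uniformly in $\theta$, the contribution is
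$$\omega\,\chi\Big(\frac x{\beta\,k\cdot u}\Big)\sqrt{2/\ell_k}\;\widehat F(k)+o(1),\qquad|\omega|=1.\tag{10}$$
The contribution of $-k$ at $\theta$ is the conjugate of that of $k$ at $-\theta$.

For $\theta\in[0,1/2]$, both main terms vanish unless $\theta$ lies in the slot assigned to $(h,k)$, because $\eta<\gamma\ell_k$. They cannot both be nonzero, because $\langle2\theta\rangle\ge2\beta$ on $\Omega$. Hence at most one main term is present at any $\theta$, and
$$\widehat X(\theta)=z(\theta)v(\theta)+O(\delta),\qquad|z(\theta)|\le1.\tag{11}$$
Here $v(\theta)\in\{v_i,\overline{v_i}\}$ if $\theta$ has label $i$. Outside $\Omega$, we have $\widehat X=o(1)$ and take $z=0$.

Integrating the squares of (10) gives
$$\frac1N\sum_t|X_t|^2=2\beta H\|F\|_2^2\int\chi^2+o(1)\ge\operatorname{tr}C-O(\delta).\tag{12}$$
The average of $|v|^2$ is $\operatorname{tr}C+O(\delta)$, both over $[0,1/2]$ and over the points $m/N$ with $0<m<N/2$. By (11), (12) and the two forms of Parseval's identity, both averages satisfy
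$$\operatorname{avg}\,(1-|z|^2)|v|^2=O(\delta).\tag{13}$$

*Step 4: Correction and rounding.* At $\theta=m/N$, write $z=|z|\omega$ with $|\omega|=1$, and put $y_m=\mathrm i\omega\sqrt{1-|z|^2}\,v$. For either sign, $zv\pm y_m$ is a unimodular multiple of $v$. Define
$$Y_t=N^{-1/2}\sum_{0<m<N/2}\pm2\operatorname{Re}\big(y_me(mt/N)\big)\in E.$$
By (13), $\sum|y_m|=O(\sqrt\delta N)$. Lemma 6(i), with $R=qN$ and a constant rescaling, gives signs for which $\max_t|Y_t|=O(\delta^{1/8})$.

By (5), the sequence $X'=(1-\gamma')X+Y$ takes values in $D$ for some $\gamma'=O(\delta^{1/8})$. Its mean is $o(1)$, and $\operatorname{tr}C=1-|p|^2$. Thus (12) shows that the average of $1-|p+X_t'|^2$ is $O(\delta^{1/8})$. Lemma 6(ii) gives $a\in\mathcal A^N$ with
$$V_a(\theta)=z(\theta)v(\theta)+\widehat Y(\theta)+O(\delta^{1/32})\tag{14}$$
uniformly on $[0,1/2]$.

Since $\widehat Y(m/N)=\pm y_m$, this proves (2). The label proportions follow from Step 2. Both $z$ and $\widehat Y$ vanish at $0$, and at $1/2$ when $N$ is even, which gives the claims at these points.

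*Step 5: The additional requirements.* For (a), the Marcinkiewicz–Zygmund inequality and (13) give $\int|\widehat Y|^4=O(\delta)$. By (14), $W_a$ is within $O(\delta^{1/32})$ of $|z|^2\operatorname{Re}vv^*$ in $L^2$. By (13), the latter is within $O(\sqrt\delta)$ of $\operatorname{Re}vv^*$. This proves (a).

For (b), choose integers $d_N$ coprime to $N$ with $d_N/N\to\beta/2$. They exist because, by inclusion–exclusion, an interval of length $cN$ contains $(c+o(1))\phi(N)$ integers coprime to $N$ for every fixed $c>0$. Here $\phi$ is Euler's function.

The points $\vartheta_m=\langle d_Nm/N\rangle$, $0<m<N/2$, are a permutation of the frequencies in $(0,1/2)$. If $\vartheta_m$ and $\vartheta_{m+1}$ both lie in $\Omega$, then they differ by $d_N/N$ and lie in one window. Their template positions differ by $1/2+o(1)$ modulo $1$. Every group occupies an interval of length less than $1/2$, so the two labels belong to different groups when $N$ is large.

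There are at least three groups. We can therefore choose the free labels of Step 2 one at a time, so that each $\vartheta_m\notin\Omega$ has a group different from those of $\vartheta_{m\pm1}$. Carry out Steps 3 and 4 with these labels, and define $a'_{d_Nt\bmod N}=a_t$. Then $W_{a'}(m/N)=W_a(\vartheta_m)$. The transform is unchanged at $0$, and at $1/2$ for even $N$. Hence $a'$ has all the required properties, including (b). ■

## References

[1] L. Wang and D. Schonfeld, "Mapping equivalence for symbolic sequences: Theory and applications," arXiv:0906.2032, 2009.

[2] R. F. Voss, "Evolution of long-range fractal correlations and 1/f noise in DNA base sequences," *Phys. Rev. Lett.*, vol. 68, 1992.

[3] S. V. Buldyrev et al., "Long-range correlation properties of coding and noncoding DNA sequences: GenBank analysis," *Phys. Rev. E*, vol. 51, 1995.

[4] D. S. Stoffer, D. E. Tyler, and A. J. McDougall, "Spectral analysis for categorical time series: Scaling and the spectral envelope," *Biometrika*, vol. 80, 1993.

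[5] A. Rushdi, J. Tuqan, and T. Strohmer, "Map-invariant spectral analysis for the identification of DNA periodicities," *EURASIP J. Bioinform. Syst. Biol.*, art. 16, 2012.

[6] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," *Bull. London Math. Soc.*, vol. 12, 1980.

[7] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood polynomials exist," *Ann. of Math.*, vol. 192, 2020.

[8] OpenAI, "Asymptotically minimal maxima of real Littlewood polynomials," preprint, github.com/openai/math, Sept. 2026.

[9] OpenAI, "Ultraflat real Littlewood polynomials," preprint, github.com/openai/math, Oct. 2026.

[10] C. Du, "Sequences for flat-top beams," arXiv:2611.32418, 2026.

[11] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[12] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

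[13] L. P. Hughston, R. Jozsa, and W. K. Wootters, "A complete classification of quantum ensembles having a given density matrix," *Phys. Lett. A*, vol. 183, 1993.

[14] M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani, "Experimental realization of any discrete unitary operator," *Phys. Rev. Lett.*, vol. 73, 1994.

[15] J. Kahn, "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Structures Algorithms*, vol. 8, 1996.

[16] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[17] A. Zygmund, *Trigonometric Series*, vol. II, 2nd ed. Cambridge Univ. Press, 1959.
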